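# Lower envelopes of risk measures and a short proof of the risk transfer theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the inf-convolution theorem of Barrieu and El Karoui and of their characterization of optimal risk transfers. As in their work, positions are bounded and the two convex risk measures have an inf-convolution that is finite at zero. One elementary lemma on lower envelopes shows that the inf-convolution is a convex risk measure, and also that minimal normalized risk measures exist. A minimal risk measure coincides with one of its dilatations and with all its translates, so it is an expected loss. This produces the optimal additive measure without the Hahn-Banach theorem, separation or compactness. Zorn's lemma is the only result quoted.

**Key words:** inf-convolution, convex risk measure, lower envelope, optimal risk transfer

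**JEL Classification:** C61, D81, G22

**Mathematics Subject Classification (2020):** Primary 91G70; Secondary 46A22, 46N10

## 1 Introduction

An agent exposed to a non-tradable risk may pass part of it to another agent through a contract. Barrieu and El Karoui (2005) showed that, when both agents use convex risk measures, the design of this contract is an inf-convolution problem. Their main result comes in two parts. The first (their Theorem 3.6) states that the inf-convolution, if finite at zero, is a convex risk measure, and identifies its penalty function and acceptance set. The second (their Theorem 4.4) states that a contract is optimal exactly when the two resulting positions are optimal for a common additive measure. Jouini *et al.* (2008) and Righi and Moresco (2020), among others, have developed this theory further.

Most of the argument is classical inf-convolution calculus, in the tradition of Moreau (1970) and Rockafellar (1970). The one step that is not a computation is the existence of the additive measure, which the original paper takes from Föllmer and Schied (2002). Barrieu and El Karoui (2007) derive it from conjugate duality and weak\* compactness. The shortest derivations we know, such as that of Cheridito *et al.* (2015), invoke the Hahn-Banach theorem.

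The present paper proves both parts directly from the definitions. The simplification rests on one observation. If a convex risk measure $\sigma$ vanishes at zero, then

$$\Psi\mapsto 2\sigma(\Psi/2)\qquad\text{and}\qquad \Psi\mapsto\sigma(\Phi+\Psi)-\sigma(\Phi)$$

are again convex risk measures vanishing at zero. For a minimal $\sigma$, comparison with the first gives subadditivity, and comparison with the second then gives additivity. The idea of passing to a minimal functional comes from a known proof of the Hahn-Banach theorem (see Kelley and Namioka (1963), König (1968) and Simons (2008)). That proof works among sublinear functionals and needs an auxiliary construction, which disappears here.

Section 2 contains the envelope lemma, the inf-convolution theorem and the existence of optimal measures. Section 3 solves the design problem, first for dilated risk measures and then in general. Section 4 compares the argument with earlier ones.

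## 2 Risk measures: envelopes, inf-convolution and minimality

### 2.1 Definitions

Let $\mathcal X$ be the space of bounded measurable functions on $(\Omega,\mathcal F)$, with the supremum norm $\|\cdot\|$. Smaller spaces are covered by Remark 2.6. Let $\mathcal M_{1,f}$ be the set of finitely additive probabilities on $\mathcal F$.

**Definition 2.1** *A convex risk measure is a convex functional $\rho:\mathcal X\to\mathbb R$ which is monotone ($\Phi\le\Psi$ implies $\rho(\Phi)\ge\rho(\Psi)$) and translation invariant ($\rho(\Psi+m)=\rho(\Psi)-m$ for $m\in\mathbb R$). It is continuous from below if $\Psi_n\uparrow\Psi$ implies $\rho(\Psi_n)\downarrow\rho(\Psi)$. Its acceptance set and penalty function are*

$$\mathcal A_\rho=\{\rho\le0\},\qquad \alpha(\mathbf Q)=\sup_{\Psi\in\mathcal X}\{\mathbb E_{\mathbf Q}(-\Psi)-\rho(\Psi)\}\in(-\infty,+\infty],\quad \mathbf Q\in\mathcal M_{1,f}.$$

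Monotonicity and translation invariance imply $|\rho(\Phi)-\rho(\Psi)|\le\|\Phi-\Psi\|$. By the definition of $\alpha$, the *gap*

$$g_\rho(\Psi,\mathbf Q)\triangleq\rho(\Psi)+\mathbb E_{\mathbf Q}(\Psi)+\alpha(\mathbf Q)\tag{1}$$

is non-negative. When it vanishes, we say that $\mathbf Q$ is *optimal for* $(\Psi,\rho)$, and also that $\Psi$ is *optimal for* $(\mathbf Q,\alpha)$. These are the notions of Definition 4.3 in Barrieu and El Karoui (2005). A sequence $(\Psi_n)$ is *maximizing for* $(\mathbf Q,\alpha)$ if $g_\rho(\Psi_n,\mathbf Q)\to0$ (see Remark 3.3).

The *pseudo-closure* of a set $\mathcal A\subset\mathcal X$ is the acceptance set of the capital requirement it generates, that is, $\{\Psi:\inf\{m:\Psi+m\in\mathcal A\}\le0\}$.

### 2.2 Lower envelopes

**Lemma 2.2** *Let $(\sigma_i)$ be a non-empty family of convex risk measures. Assume that for all $i,j$ and $\lambda\in[0,1]$ there is an index $k$ such that*

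$$\sigma_k(\lambda\Phi+(1-\lambda)\Psi)\le\lambda\sigma_i(\Phi)+(1-\lambda)\sigma_j(\Psi)\qquad\forall\,\Phi,\Psi\in\mathcal X.\tag{2}$$

*If $\sigma=\inf_i\sigma_i$ satisfies $\sigma(0)>-\infty$, then $\sigma$ is a convex risk measure. It is continuous from below if every $\sigma_i$ is.*

**Proof:**
Monotonicity and translation invariance pass to the infimum, and they give $\sigma(\Psi)\ge\sigma(0)-\|\Psi\|>-\infty$. For convexity, replace $\sigma_k$ by $\sigma$ in (2) and take the infimum over $i$ and $j$. Finally, if $\Psi_n\uparrow\Psi$ and every $\sigma_i$ is continuous from below, then $\inf_n\sigma(\Psi_n)=\inf_i\inf_n\sigma_i(\Psi_n)=\sigma(\Psi)$. $\square$

### 2.3 The inf-convolution theorem

The following is Theorem 3.6 of Barrieu and El Karoui (2005).

**Theorem 2.3** *Let $\rho_1,\rho_2$ be convex risk measures with penalty functions $\alpha_1,\alpha_2$. Set*

$$\rho(\Psi)=\rho_1\Box\rho_2(\Psi)\triangleq\inf_{H\in\mathcal X}\{\rho_1(\Psi-H)+\rho_2(H)\}$$

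*and assume $\rho(0)>-\infty$. Then:*

*i) $\rho$ is a finite convex risk measure, continuous from below if $\rho_1$ is;*

*ii) its penalty function is $\alpha_1+\alpha_2$;*

*iii) $\mathcal A_\rho$ is the pseudo-closure of $\mathcal A\triangleq\mathcal A_{\rho_1}+\mathcal A_{\rho_2}$.*

**Proof:**
i) Apply Lemma 2.2 to $\sigma_H=\rho_1(\cdot-H)+\rho_2(H)$, $H\in\mathcal X$. For indices $H$ and $H'$, convexity of $\rho_1$ and $\rho_2$ gives (2) with the index $\lambda H+(1-\lambda)H'$.

ii) Writing $\Psi=\Phi+H$ separates the variables:

$$\sup_\Psi\{\mathbb E_{\mathbf Q}(-\Psi)-\rho(\Psi)\}=\sup_{\Phi,H}\{\mathbb E_{\mathbf Q}(-\Phi)-\rho_1(\Phi)+\mathbb E_{\mathbf Q}(-H)-\rho_2(H)\}=\alpha_1(\mathbf Q)+\alpha_2(\mathbf Q).$$

iii) If $\rho_1(\Psi-H)+\rho_2(H)<0$, then $K=H+\rho_2(H)$ satisfies $\rho_2(K)=0$ and $\rho_1(\Psi-K)<0$. This proves the first inclusion below, and the second is the definition of $\rho$:

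$$\{\rho<0\}\subset\mathcal A\subset\{\rho\le0\}.\tag{3}$$

By translation invariance, (3) gives $\inf\{m:\Psi+m\in\mathcal A\}=\rho(\Psi)$, which is the claim. $\square$

**Remark:** The other usual descriptions of the pseudo-closure also follow from (3). The functional $\rho$ is Lipschitz, and $\Psi+\varepsilon\in\mathcal A$ whenever $\Psi\in\mathcal A_\rho$ and $\varepsilon>0$. So $\mathcal A_\rho$ is the uniform closure of $\mathcal A$. It is also the smallest set containing $\mathcal A$ that is closed along line segments.

**Corollary 2.4** *Let $\rho$ be a convex risk measure with penalty function $\alpha$, and let $\mathcal V\subset\mathcal X$ be non-empty and convex. If $\rho^m=\inf_{\xi\in\mathcal V}\rho(\cdot-\xi)$ is finite at zero, then it is a convex risk measure, with penalty function $\alpha(\mathbf Q)+\sup_{\xi\in\mathcal V}\mathbb E_{\mathbf Q}(-\xi)$.*

**Proof:**
Repeat steps i) and ii), with $H$ restricted to $\mathcal V$ and $\rho_2$ replaced by $0$. $\square$

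### 2.4 Minimal risk measures and optimal additive measures

**Proposition 2.5** *For every convex risk measure $\rho$ and every $X\in\mathcal X$, some $\mathbf Q\in\mathcal M_{1,f}$ is optimal for $(X,\rho)$.*

**Proof:**
Consider the convex risk measures that vanish at zero and lie below $\rho(X+\cdot)-\rho(X)$. This functional is itself one of them. A chain of them satisfies (2), with $\sigma_k$ the smaller of $\sigma_i$ and $\sigma_j$, so its infimum is again one of them by Lemma 2.2. Zorn's lemma provides a minimal element $\sigma$.

*Dilatation.* The convex risk measure $\Psi\mapsto2\sigma(\Psi/2)$ vanishes at zero and lies below $\sigma$ by convexity. It therefore equals $\sigma$, and so

$$\sigma(\Phi+\Psi)=2\sigma\Big(\frac{\Phi+\Psi}2\Big)\le\sigma(\Phi)+\sigma(\Psi).$$

*Translation.* For fixed $\Phi$, the convex risk measure $\Psi\mapsto\sigma(\Phi+\Psi)-\sigma(\Phi)$ vanishes at zero and lies below $\sigma$ by the last inequality. It therefore equals $\sigma$. Thus $\sigma$ is additive.

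It follows that $\mathbf Q(D)\triangleq\sigma(-\mathbf 1_D)$, $D\in\mathcal F$, is a finitely additive probability. The identity $\sigma(\Psi)=\mathbb E_{\mathbf Q}(-\Psi)$ holds for rational-valued simple functions by additivity, and then on $\mathcal X$ because both sides are Lipschitz. Hence

$$\mathbb E_{\mathbf Q}(-\Psi)\le\rho(X+\Psi)-\rho(X)\qquad\forall\,\Psi\in\mathcal X.\tag{4}$$

This says that the supremum defining $\alpha(\mathbf Q)$ is attained at $X$. $\square$

Since gaps are non-negative, we have also proved the dual representation $\rho(X)=\max_{\mathbf Q}\{\mathbb E_{\mathbf Q}(-X)-\alpha(\mathbf Q)\}$.

**Remark 2.6** All the results of this paper hold when $\mathcal X$ is replaced by a linear subspace $\mathcal X_0$ containing the constants. Only the preceding proof uses the whole space. Given $\rho$ on $\mathcal X_0$, consider

$$\bar\rho(\Psi)=\inf_{\Phi\in\mathcal X_0}\{\rho(\Phi)+\sup(\Phi-\Psi)\},\qquad\Psi\in\mathcal X.$$

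It agrees with $\rho$ on $\mathcal X_0$, because $\Psi\ge\Phi-\sup(\Phi-\Psi)$ and we may take $\Phi=\Psi$. The expression in braces is jointly convex in $(\Phi,\Psi)$, so $\bar\rho$ is a convex risk measure by Lemma 2.2. Inequality (4) for $\bar\rho$ then restricts to (4) for $\rho$.

## 3 Design of the optimal contract

### 3.1 Framework

Agent $A$ holds $X\in\mathcal X$ and sells a contract $F\in\mathcal X$ to agent $B$ at the price $\pi$. Agent $i\in\{A,B\}$ has a convex risk measure $\rho_i$ and a non-empty convex set $\mathcal V_i\subset\mathcal X$ of hedges. We assume that $\rho_i^m=\inf_{\xi\in\mathcal V_i}\rho_i(\cdot-\xi)$ is finite at zero. By Corollary 2.4 it is a convex risk measure, and we write $\alpha_i^m$ for its penalty function.

The buyer accepts when $\rho_B^m(F-\pi)\le\rho_B^m(0)$, that is, when $\pi\le\rho_B^m(0)-\rho_B^m(F)$. The seller minimizes $\rho_A^m(X-F+\pi)$ and therefore charges this maximal price. Up to the constant $\rho_B^m(0)$, her problem is

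$$R(X)=\inf_{F\in\mathcal X}\{\rho_A^m(X-F)+\rho_B^m(F)\}.\tag{5}$$

We assume $R(0)>-\infty$, as Theorem 2.3 requires. Otherwise $R\equiv-\infty$ and no contract is optimal.

### 3.2 The dilated case

Let $\rho$ be a convex risk measure and $\gamma_A,\gamma_B>0$. Put $\gamma_C=\gamma_A+\gamma_B$ and suppose that $\rho_i(\Psi)=\gamma_i\,\rho(\Psi/\gamma_i)$ for $i=A,B,C$. The explicit solution in Theorem 4.2 of Barrieu and El Karoui (2005), which extends the sharing rule of Borch (1962), needs only one convexity inequality.

**Proposition 3.1** *Suppose that $\xi^*=\eta_A+\eta_B$, with $\eta_i\in\mathcal V_i$, minimizes $\rho_C(X-\xi)$ over $\mathcal V_A+\mathcal V_B$. Then*

$$F^*=\frac{\gamma_B}{\gamma_C}(X-\xi^*)+\eta_B$$

*solves (5). Moreover $\eta_A$ and $\eta_B$ are optimal hedges of $X-F^*$ and $F^*$ respectively, and*

$$\frac{\rho_A(X-F^*-\eta_A)}{\gamma_A}=\frac{\rho_B(F^*-\eta_B)}{\gamma_B}=\frac{\rho_C(X-\xi^*)}{\gamma_C}.$$

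**Proof:**
The displayed equalities hold because $(X-F^*-\eta_A)/\gamma_A=(F^*-\eta_B)/\gamma_B=(X-\xi^*)/\gamma_C$. For any $F\in\mathcal X$ and $\xi_i\in\mathcal V_i$, convexity of $\rho$ gives

$$\rho_A(X-F-\xi_A)+\rho_B(F-\xi_B)\ge\rho_C(X-\xi_A-\xi_B)\ge\rho_C(X-\xi^*),$$

with equality at $(F^*,\eta_A,\eta_B)$. This triple minimizes the left-hand side jointly, so $F^*$ solves (5) and each $\eta_i$ is optimal given $F^*$. $\square$

### 3.3 The general case

The following is Theorem 4.4 of Barrieu and El Karoui (2005), together with the existence statement on which it depends.

**Theorem 3.2** *In the framework of Subsection 3.1, there is an optimal additive measure for $(X,R)$. For every such measure $\mathbf Q$:*

*i) $F^*$ solves (5) if and only if $F^*$ is optimal for $(\mathbf Q,\alpha_B^m)$ and $X-F^*$ is optimal for $(\mathbf Q,\alpha_A^m)$;*

*ii) $\rho_A^m(X-F_n)+\rho_B^m(F_n)\to R(X)$ if and only if $(F_n)$ is maximizing for $(\mathbf Q,\alpha_B^m)$ and $(X-F_n)$ is maximizing for $(\mathbf Q,\alpha_A^m)$.*

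**Proof:**
By Theorem 2.3, $R$ is a convex risk measure with penalty function $\alpha_A^m+\alpha_B^m$. Proposition 2.5 provides an optimal $\mathbf Q$. Optimality means $\alpha_A^m(\mathbf Q)+\alpha_B^m(\mathbf Q)=\mathbb E_{\mathbf Q}(-X)-R(X)$, so by (1), for every $F$,

$$\rho_A^m(X-F)+\rho_B^m(F)-R(X)=g_{\rho_A^m}(X-F,\mathbf Q)+g_{\rho_B^m}(F,\mathbf Q).\tag{6}$$

Both gaps are non-negative. Their sum vanishes, or tends to zero, exactly when each of them does. $\square$

**Remark 3.3** Definition 4.3 of the original paper writes $\sup_n$ for maximizing sequences, where we have used a limit. Read literally, it asks only that $\inf_n g_\rho(\Psi_n,\mathbf Q)=0$. The necessity in ii) still follows from (6) under that reading, but sufficiency fails, so the limit must be the intended meaning.

For an example, take $\Omega=\{1,2\}$, $\rho_A^m(\Psi)=\rho_B^m(\Psi)=-\min\Psi$, $X=(0,1)$ and $\mathbf Q=\delta_1$. Let $F_n$ alternate between $2X$ and $-X$. The two gaps in (6) then alternate between $(1,0)$ and $(0,1)$. Each has infimum zero, while their sum is always one.

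## 4 Comments

**The inf-convolution theorem.** The computations in Theorem 2.3 are the classical ones (compare Theorems 5.4 and 16.4 in Rockafellar (1970)), and the exchange of infima for continuity from below is that of Barrieu and El Karoui. We claim no new mechanism for this part. It is shorter than the original because its first assertion shares a lemma with the existence proof, and because the acceptance set is read off from (3), with no support functions or approximating sequences. The inclusions (3) are the monetary form of the familiar addition of strict epigraphs. Likewise, identity (6) is the usual device of approximate subdifferential calculus (Hiriart-Urruty (1982)).

**The optimal measure.** The gain over the earlier proofs known to us lies in Proposition 2.5. No proof of Theorem 3.2 can avoid this statement. Indeed, if both agents use $\rho$, have no hedges and share $X=2Y$, then $F^*=Y$ is optimal by convexity, and the theorem returns an optimal measure for $(Y,\rho)$.

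Citing the Hahn-Banach theorem gives the proposition in a few lines, but leaves the work to that theorem. Written out, the two usual routes are as follows.

1. The extension proof orders pairs consisting of a subspace and a dominated linear form. It then needs a two-sided estimate to extend the form by one dimension.
2. The minimal functional proof first replaces $\rho$ by a sublinear functional, such as its directional derivative. For a minimal sublinear $p$ below it, one then introduces $\inf_{t\ge0}\{p(\Psi+t\Phi)-t\,p(\Phi)\}$ and checks that this is finite, positively homogeneous and subadditive.

The second route is the closest to ours. Its infimum over $t$ is needed because a translate of a sublinear functional is usually not sublinear. Convex risk measures vanishing at zero are stable under recentred translation, so the plain difference $\sigma(\Phi+\Psi)-\sigma(\Phi)$ suffices. The directional derivative, the auxiliary infimum and their verifications all drop out. We have not found this variant in the literature, although the literature on the Hahn-Banach theorem is too large for us to exclude an earlier appearance.
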